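\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\hb}{\widehat\beta_\tau}
\newcommand{\ols}{\widehat\beta_{\mathrm{OLS}}}

\begin{document}

\title{A Short Proof of the Efficiency of Adaptive Capped Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Mao and Zhou showed that least squares with a growing cap on the residuals is asymptotically normal and fully efficient, and yet has a high breakdown point. We give a short proof of their asymptotic normality theorem by comparing the estimator directly with ordinary least squares. Clipping the fitted values shows that only observations with large errors are rejected, and the estimating equation shows that rejecting them has a negligible effect. Both steps rest on one contraction inequality, which we prove in a few lines. The argument needs neither anti-concentration nor local strong convexity, and it allows a smaller cap. A separate counting argument removes the consistency hypothesis as well. We also correct the limiting covariance for unequal error variances and give a direct proof of the breakdown bound.
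\end{abstract}

\noindent{\bf Keywords}: Asymptotic normality, breakdown point, capped least squares, contraction inequality, increasing dimension.

\section{Introduction}

Consider the linear model
\[
y_i=x_i^\top\beta^*+\epsilon_i,\qquad i=1,\ldots,n,
\]
with deterministic predictors $x_i\in\RR^d$ and independent, centered errors $\epsilon_i$. The ordinary least squares estimator $\ols$ is the benchmark for efficiency, but a single bad observation can move it arbitrarily far. \citet{SMZ} proposed capping each squared residual at a level $\tau^2$ that grows with $n$. They proved that the resulting adaptive capped least squares (ACLS) estimator has a high breakdown point. Their main asymptotic result, Theorem~3.2 of that paper, is a linear expansion with a normal limit, for possibly asymmetric errors and $n\gtrsim d^3$.

The capped loss goes back to \citet{Huber64}, and its minimizer is also known as the Huber-skip estimator. \citet{JN} proved that it is bounded in probability in time series regression, and \citet{JiaoN} analyzed iterated one-step versions with varying cut-offs. \citet{GY} combined full efficiency with a high breakdown point by reweighting an initial robust fit. Diverging tuning parameters were studied by \citet{SZF} for the convex Huber loss. \citet{HNS} studied them for the smooth Welsch loss under a sub-Gaussian design, treating observations with large errors as additional outliers, as we do below.

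The only proof of the ACLS theorem that we know is the original one. It bounds the bias of a population minimizer, derives a convergence rate from entropy integrals and peeling, and then expands the loss using a further localized maximal inequality. An anti-concentration assumption controls the errors that lie near the cap.

This paper shows that these steps can be bypassed. The ACLS estimator is exactly the least squares fit to the observations it retains, so it suffices to understand the ones it rejects. We proceed in two steps.
\begin{enumerate}
\item After the errors in the fitted values are clipped at $\tau/2$, the capped loss dominates an ordinary square, up to a term involving only the tails of the noise. This implies that no fitted value is off by more than $\tau/2$.
\item Every rejected observation therefore has $|\epsilon_i|>\tau/2$. A moment bound shows that deleting any subset of such observations, even one chosen from the data, has an effect of order $o_\PP(n^{-1/2})$.
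\end{enumerate}
The normal limit is then inherited from $\ols$. The only uniform bound in the proof is the classical symmetrization and contraction inequality of \citet{LT}. We prove the case that we need, and we use no result of \citet{SMZ}.

Section~\ref{sec:method} defines the estimator and states its breakdown bound. Section~\ref{sec:asy} states the asymptotic results and compares them with the original ones, and Section~\ref{sec:disc} concludes. The proofs are in the appendix, where Section~\ref{app:an} and Lemma~\ref{lem:con} contain the proof of the main theorem.

\medskip
\noindent{\sc Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the maximum norm. Scalar functions act on vectors coordinatewise. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ with $C$ independent of $n$. The matrix $X$ has rows $x_i^\top$, and $\epsilon=(\epsilon_1,\ldots,\epsilon_n)^\top$. The dimension, the design, the error laws and the deterministic cap $\tau$ may all depend on $n$.

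Since $d$ may grow, $Z_n\leadsto\cN(0,\Gamma_n)$ has the usual directional meaning: for all deterministic unit vectors $\theta_n$, the law of $\theta_n^\top Z_n$ tends to $\cN(0,s^2)$ along every subsequence on which $\theta_n^\top\Gamma_n\theta_n\to s^2$. For fixed $d$ and convergent $\Gamma_n$, this is ordinary convergence in distribution.

\section{Methodology}\label{sec:method}

\begin{definition}[ACLS estimator]
For $\tau>0$, let $\ell_\tau(t)=\min(t^2,\tau^2)/2$ and $\psi_\tau(t)=t\,1(|t|\le\tau)$. The ACLS estimator $\hb$ is any measurable choice of a global minimizer of
\[
\cL_{n,\tau}(\beta)=\frac1n\sum_{i=1}^n\ell_\tau(y_i-x_i^\top\beta).
\]
\end{definition}

Although the loss has corners, the estimating equation holds exactly. As in the mixed integer formulation of \citet{SMZ}, write
\[
2n\cL_{n,\tau}(\beta)=\min_{I\subseteq\{1,\ldots,n\}}Q_I(\beta),\qquad
Q_I(\beta)=\sum_{i\in I}(y_i-x_i^\top\beta)^2+(n-|I|)\tau^2 .
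\]
Each $Q_I$ attains its minimum, so a global minimizer exists. For $I=\{i:|y_i-x_i^\top\hb|\le\tau\}$, the function $Q_I$ lies above $2n\cL_{n,\tau}$ and equals it at $\hb$. Hence $\hb$ minimizes $Q_I$, which gives
\begin{equation}\label{eq:ee}
\sum_{i=1}^n\psi_\tau(y_i-x_i^\top\hb)\,x_i=0 .
\end{equation}

We turn to resistance. The breakdown point is $m/n$, where $m$ is the least number of observations whose replacement can make $\|\hb\|$ arbitrarily large. The following is Theorem~2.3 of \citet{SMZ}, with its implicit condition $c_r<\tau^2$ written out.

\begin{assumption}[General position]\label{as:gp}
Any $d$ of the vectors $x_1,\ldots,x_n$ are linearly independent.
\end{assumption}

\begin{theorem}[High breakdown point]\label{thm:bp}
Let Assumption~\ref{as:gp} hold. Suppose that $\|\hb\|$ can be made arbitrarily large by replacing the observations outside a set $\cG$ of size $n-m\ge1$. Put $c_r=\sum_{i\in\cG}\epsilon_i^2/(2|\cG|)$. If $c_r<\tau^2$, then
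\[
m\ge\frac{n(1-2c_r/\tau^2)-d+1}{2(1-c_r/\tau^2)} .
\]
Moreover, $m\ge\lfloor(n-d+2)/2\rfloor$ as soon as $\tau^2>2nc_r$.
\end{theorem}

\section{Asymptotic Properties}\label{sec:asy}

Let $\sigma_i^2=\EE\epsilon_i^2$ and $m_k=\max_i\EE|\epsilon_i|^k$, and define
\[
\Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad
\Sigma_\tau=\frac1n\sum_{i=1}^n\PP(|\epsilon_i|\le\tau)\,x_ix_i^\top,\qquad
\Omega=\frac1n\sum_{i=1}^n\sigma_i^2\,x_ix_i^\top .
\]
We impose one condition each on the errors, the design and the growth rates.

\begin{assumption}[Moments]\label{as:mom}
The errors are independent with mean zero, and $m_{4+\eta}\lesssim1$ for some fixed $\eta\ge0$.
\end{assumption}

\begin{assumption}[Design]\label{as:des}
We have $\max_i\|x_i\|\lesssim\sqrt d$. For large $n$, the eigenvalues of $\Sigma_\tau$ lie between two fixed positive constants.
\end{assumption}

\begin{assumption}[Scaling]\label{as:sc}
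We have $n\gtrsim d^3$ and $\delta_n:=\sqrt n\,\tau^{-(3+\eta)}\to0$.
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:an}
Let Assumptions~\ref{as:mom}--\ref{as:sc} hold, and suppose that $\|\hb-\beta^*\|=o_\PP(1)$. Then $\sqrt n\,\|\hb-\ols\|=o_\PP(1)$, and
\begin{equation}\label{eq:main}
\sqrt n(\hb-\beta^*)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma_\tau^{-1}\psi_\tau(\epsilon_i)x_i+\Delta_n
\ \leadsto\ \cN(0,\Sigma^{-1}\Omega\Sigma^{-1}),
\end{equation}
where $\|\Delta_n\|=o_\PP(1)$. The limit is $\cN(0,\sigma^2\Sigma^{-1})$ if and only if $\|\Omega-\sigma^2\Sigma\|\to0$. In particular, this is so when the errors have common variance $\sigma^2$.
\end{theorem}

The hypotheses of Theorem~3.2 of \citet{SMZ} imply ours. Their condition $\tau\ge n^{1/(2+2\eta)}$ gives $\delta_n\le\tau^{-2}\to0$. They assume that $\hb$ is consistent for the minimizer $\beta_\tau^*$ of $\EE\cL_{n,\tau}$, and they assume throughout that $\|\beta^*_\tau-\beta^*\|\to0$. Together these give $\|\hb-\beta^*\|=o_\PP(1)$. We do not need their anti-concentration and local strong convexity assumptions, and we require only $\tau/n^{1/(6+2\eta)}\to\infty$.

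\begin{remark}[Unequal variances]\label{rem:var}
The original statement gives the covariance as $\sigma^2\Sigma^{-1}$ with $\sigma^2=\lim n^{-1}\sum_i\sigma_i^2$, without any restriction on the individual variances. In that generality the formula must be replaced by the one in \eqref{eq:main}. For example, take $d=1$ and $\tau=\sqrt n$, let $x_i$ alternate between $1$ and $2$, and let $\epsilon_i\sim\cN(0,x_i^2)$. Then $\sigma^2\Sigma^{-1}\to1$, whereas $\Sigma^{-1}\Omega\Sigma^{-1}\to34/25$.

This example meets all the original hypotheses. Anti-concentration follows from the Gaussian tails, $\beta_\tau^*=\beta^*$ follows from symmetry and unimodality, and consistency follows from Theorem~\ref{thm:cons} below. Local strong convexity holds because, with $f_i$ the density of $\epsilon_i$, the second derivative of $t\mapsto\EE\ell_\tau(\epsilon_i-t)$ is $\PP(|\epsilon_i-t|\le\tau)-\tau f_i(t+\tau)-\tau f_i(t-\tau)$, which tends to $1$ uniformly on bounded sets. The linear expansion and the efficiency relative to least squares are unaffected by this correction.
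\end{remark}

Finally, the consistency hypothesis is redundant. We state this separately because it is not needed to recover the original theorem.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{as:mom}--\ref{as:sc}, $\|\hb-\beta^*\|=o_\PP(1)$.
\end{theorem}

No upper bound on $\tau$ is required. By comparison, the consistency theorem of \citet{SMZ} assumes $\tau^4d/n\to0$, which excludes the choice $\tau=\sqrt n/\log\log n$ used in their experiments.

\section{Discussion}\label{sec:disc}

The efficiency of ACLS comes from the fact that it rejects only observations with large errors. Our proof charges for all such observations at once, so it never has to decide on which side of the cap a residual falls. This is why the errors need no smoothness. The results concern the global minimizer with a deterministic cap, and they do not address how that minimizer is computed.

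\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Proof for the Breakdown Point}

We use the loss comparison of \citet{SMZ}. Their passage to a limiting direction is replaced by a count of well-fitted points, in the manner of \citet{Rou}.

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
By general position, the vectors $\beta$ that fit at least $d$ observations of $\cG$ to within $\tau$ form a finite union of bounded parallelepipeds. For some contaminated sample, $\hb$ lies outside this union, so at least $n-m-d+1$ of its residuals on $\cG$ exceed $\tau$ in magnitude. On that sample,
\[
(n-m-d+1)\tau^2\le2n\cL_{n,\tau}(\hb)\le2n\cL_{n,\tau}(\beta^*)\le2(n-m)c_r+m\tau^2 .
\]
Solving for $m$ gives the first claim. If $\tau^2>2nc_r$, the same inequality shows that the integer $n-2m-d+1$ is less than $1$, which gives the second.
\end{proof}

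\section{Proof for Asymptotic Normality}\label{app:an}

Take $n$ large throughout, and note that $\tau\to\infty$. Put
\[
a=\tau/2,\qquad w_i=|\epsilon_i|\,1(|\epsilon_i|>a),\qquad u=X(\hb-\beta^*),\qquad r=\epsilon-u,
\]
so that $r$ is the vector of residuals. Since $\EE w_i^k\le m_{4+\eta}\,a^{k-4-\eta}$ for $k=1,2$,
\begin{equation}\label{eq:tail}
\sqrt n\,\max_i\EE w_i\lesssim\delta_n,\qquad
d\,\max_i\EE w_i^2\lesssim n^{1/3}\tau^{-(2+\eta)}\le\delta_n^{2/3}.
\end{equation}
Markov's inequality gives $(1-m_{4+\eta}\tau^{-(4+\eta)})\Sigma\preceq\Sigma_\tau\preceq\Sigma$. Hence the eigenvalues of $\Sigma$ also lie between positive constants, and $\|\Sigma^{-1}-\Sigma_\tau^{-1}\|\lesssim\tau^{-(4+\eta)}$.

Let $H$ be the orthogonal projection onto the column space $\cV$ of $X$. The maximal leverage \citep{Huber73} is $h=\max_iH_{ii}=\max_ix_i^\top\Sigma^{-1}x_i/n\lesssim d/n$. By the Cauchy--Schwarz inequality, $\|v\|_\infty^2\le h\|v\|^2$ for every $v\in\cV$.

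\begin{proof}[Proof of Theorem~\ref{thm:an}]
\emph{Step 1: with probability tending to one, $\|u\|_\infty\le a$.}
Let $T(t)=\max\{-a,\min(t,a)\}$ be the clipping map. For every $i$,
\[
(\epsilon_i-T(u_i))^2\le2\ell_\tau(r_i)+4w_i^2 .
\]
Indeed, if $|\epsilon_i|\le a$, then $|\epsilon_i-T(u_i)|=|T(\epsilon_i)-T(u_i)|\le\min(|r_i|,\tau)$. Otherwise $|\epsilon_i-T(u_i)|\le2w_i$. Sum over $i$, use $2n\cL_{n,\tau}(\hb)\le2n\cL_{n,\tau}(\beta^*)\le\|\epsilon\|^2$, and expand the square to obtain
\begin{equation}\label{eq:basic}
\|T(u)\|^2\le2\langle\epsilon,T(u)\rangle+4\|w\|^2 .
\end{equation}
If $\|u\|_\infty>a$, then $v=au/\|u\|_\infty$ lies in $\cV$ and satisfies $|v_i|\le|T(u_i)|$ for all $i$. Thus $a^2=\|v\|_\infty^2\le h\|T(u)\|^2$, and so
\begin{equation}\label{eq:escape}
\|u\|_\infty>a\quad\Longrightarrow\quad a^2\le2h\langle\epsilon,T(u)\rangle+4h\|w\|^2 .
\end{equation}
By consistency, $\|u\|\le\sqrt n$ with probability tending to one. Lemma~\ref{lem:con}, with $\xi=\epsilon$, $\phi=T$ and $R=\sqrt n$, then gives
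\[
h\langle\epsilon,T(u)\rangle\le O_\PP(h\sqrt{nd})=O_\PP(\sqrt{d^3/n})=O_\PP(1).
\]
Also $h\,\EE\|w\|^2\to0$ by \eqref{eq:tail}. Since $a\to\infty$, \eqref{eq:escape} shows that $\PP(\|u\|_\infty>a)\to0$.

\medskip
\emph{Step 2: comparison with least squares.} Define
\[
W=\sup_{v\in\cV,\ \|v\|\le1}\ \sum_{i=1}^nw_i|v_i| .
\]
Every vector $b$ with $|b_i|\le w_i$ for all $i$ satisfies $\|Hb\|=\sup_{v\in\cV,\|v\|\le1}\langle b,v\rangle\le W$. Split $w=\EE w+(w-\EE w)$. The Cauchy--Schwarz inequality for the first part, and Lemma~\ref{lem:con} with $\xi=w$, $\phi=|\cdot|$ and $R=1$ for the second, give
\[
\EE W\le\sqrt n\,\max_i\EE w_i+\Big(2d\max_i\EE w_i^2\Big)^{1/2}\to0
\]
by \eqref{eq:tail}. The estimating equation \eqref{eq:ee} says that $H\psi_\tau(r)=0$, so
\[
X(\hb-\ols)=u-H\epsilon=H\{\psi_\tau(r)-r\}.
\]
On the event $\|u\|_\infty\le a$, a residual with $|r_i|>\tau$ must have $|\epsilon_i|>a$ and $|r_i|\le2|\epsilon_i|$. Hence $|\psi_\tau(r_i)-r_i|\le2w_i$ for all $i$, and on this event
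\[
\sqrt n\,\|\hb-\ols\|\lesssim\|X(\hb-\ols)\|\le2W=o_\PP(1).
\]

\medskip
\emph{Step 3: the expansion and the limit.} It remains to prove \eqref{eq:main} with $\ols$ in place of $\hb$. Let $S=n^{-1/2}X^\top\psi_\tau(\epsilon)$, so that $\|S\|\lesssim\|\psi_\tau(\epsilon)\|\le\tau\sqrt n$. As $X^\top=X^\top H$,
\[
\sqrt n(\ols-\beta^*)-\Sigma_\tau^{-1}S
=n^{-1/2}\Sigma^{-1}X^\top H\{\epsilon-\psi_\tau(\epsilon)\}+(\Sigma^{-1}-\Sigma_\tau^{-1})S .
\]
Since $|\epsilon_i-\psi_\tau(\epsilon_i)|\le w_i$, the right side has norm $\lesssim W+\tau^{-(4+\eta)}\tau\sqrt n=W+\delta_n=o_\PP(1)$. This proves the expansion.

For a unit vector $\theta$, write $\sqrt n\,\theta^\top(\ols-\beta^*)=\sum_i\gamma_i\epsilon_i$, where $\gamma_i=n^{-1/2}\theta^\top\Sigma^{-1}x_i$. This sum has mean zero and variance $\theta^\top\Sigma^{-1}\Omega\Sigma^{-1}\theta$. We have $\sum_i\gamma_i^2\lesssim1$ and $\max_i\gamma_i^2\lesssim d/n$, so $\sum_i\EE(\gamma_i\epsilon_i)^4\lesssim d/n\to0$. Lyapunov's central limit theorem gives the normal limit, with Chebyshev's inequality covering a vanishing variance.

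Finally, the variance differs from $\sigma^2\theta^\top\Sigma^{-1}\theta$ by $\theta^\top\Sigma^{-1}(\Omega-\sigma^2\Sigma)\Sigma^{-1}\theta$. This tends to zero for all sequences of unit vectors exactly when $\|\Omega-\sigma^2\Sigma\|\to0$.
\end{proof}

\section{Proof for Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Keep the notation of Section~\ref{app:an}. The derivations of \eqref{eq:tail}--\eqref{eq:escape} did not use consistency. By Lemma~\ref{lem:vert}, the right side of the inequality in \eqref{eq:escape} is at most
\[
O_\PP\big(ha\sqrt{nd\log n}\big)+o_\PP(1)=O_\PP\big(a\sqrt{\log n}\big).
\]
This is $o_\PP(a^2)$, because $a$ grows at least as fast as a positive power of $n$. Hence $\|u\|_\infty\le a$ with probability tending to one. On that event $T(u)=u$, and \eqref{eq:basic} gives $\|u\|^2\le2\|H\epsilon\|\,\|u\|+4\|w\|^2$. Therefore
\[
\sqrt n\,\|\hb-\beta^*\|\lesssim\|u\|\le2\|H\epsilon\|+2\|w\|=o_\PP(\sqrt n),
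\]
since $\EE\|H\epsilon\|^2\le m_2d$ and $\EE\|w\|^2=o(n)$.
\end{proof}

\section{Inequalities for Empirical Processes}

Here $\cV$ is a $d$-dimensional subspace of $\RR^n$ with orthogonal projection $H$. The first lemma is a case of the contraction principle of \citet{LT}. The proof is the standard one that treats one coordinate at a time; see also \citet{MZ}.

\begin{lemma}\label{lem:con}
Let $\xi_1,\ldots,\xi_n$ be independent with $\EE\xi_i^2\le s^2$, let $\phi:\RR\to\RR$ be $1$-Lipschitz with $\phi(0)=0$, and let $K=\{v\in\cV:\|v\|\le R\}$. Then
\[
\EE\sup_{v\in K}\langle\xi-\EE\xi,\phi(v)\rangle\le sR\sqrt{2d}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. By Jensen's inequality, the left side is at most $\EE\sup_{v\in K}\langle\zeta,\phi(v)\rangle$. For any bounded function $A$ on $K$ and any real $z$, with all suprema over $K$,
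\begin{align*}
\sup_v\{A(v)+z\phi(v_i)\}+\sup_{v'}\{A(v')-z\phi(v_i')\}
&\le\sup_{v,v'}\{A(v)+A(v')+|z|\,|v_i-v_i'|\}\\
&=\sup_v\{A(v)+zv_i\}+\sup_{v'}\{A(v')-zv_i'\}.
\end{align*}
The equality holds because $v$ and $v'$ may be interchanged. The variables $\zeta_i$ are independent and symmetric. Conditioning on all but $\zeta_i$, we see that replacing $\phi(v_i)$ by $v_i$ cannot decrease the expected supremum. Doing so for $i=1,\ldots,n$ in turn leaves
\[
\EE\sup_{v\in K}\langle\zeta,v\rangle=R\,\EE\|H\zeta\|\le R\Big(\sum_{i=1}^nH_{ii}\,\EE\zeta_i^2\Big)^{1/2}\le sR\sqrt{2d}.\qedhere
\]
\end{proof}

The second lemma is used only for Theorem~\ref{thm:cons}. It combines the vertex principle of linear programming with the usual maximal inequality for a finite class \citep{Massart}.

\begin{lemma}\label{lem:vert}
Let $\epsilon_1,\ldots,\epsilon_n$ be independent and centered with $\EE\epsilon_i^2\le m_2$, and let $T$ be the clipping map onto $[-a,a]$. Then
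\[
\EE\sup_{v\in\cV}\langle\epsilon,T(v)\rangle\le2a\sqrt{m_2\,nd\log(2n)}.
\]
\end{lemma}

\begin{proof}
Requiring each $v_i$ to lie in one of $(-\infty,-a]$, $[-a,a]$ and $[a,\infty)$ covers $\cV$ by finitely many polyhedra, none of which contains a line. On each nonempty one, $v\mapsto\langle\epsilon,T(v)\rangle$ is affine and bounded, so it attains its maximum at a vertex. A vertex is determined by $d$ of the $2n$ equations $v_i=\pm a$. Thus the supremum is a maximum over a deterministic set of $N\le(2n)^d$ points.

By Jensen's inequality, we may replace $\epsilon$ by $\zeta=\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy. Given $|\zeta_1|,\ldots,|\zeta_n|$, the signs are independent and uniform, so each $\langle\zeta,T(v)\rangle$ has moment generating function at most $\exp(t^2a^2\|\zeta\|^2/2)$. The conditional expectation of the maximum is therefore at most
\[
\inf_{t>0}\Big\{\frac{\log N}{t}+\frac{ta^2\|\zeta\|^2}{2}\Big\}=a\|\zeta\|\sqrt{2\log N}.
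\]
The claim follows from $\EE\|\zeta\|\le\sqrt{2nm_2}$.
\end{proof}

\end{document}
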